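# Sharp Corruption Thresholds for Forward and Backward Relevance Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Relevance pursuit makes Gaussian process (GP) regression robust by giving selected data points their own noise variances. Its forward variant grows the selected set, and its backward variant shrinks it. Experiments suggest that the backward variant copes better with heavy corruption, but to our knowledge neither has a recovery guarantee. We ask what fraction of corrupted labels each variant can identify, and answer for Matérn kernels on the torus as the sample size grows. For corruptions with random locations and adversarial values, the forward threshold is exactly $1/(1+\Lambda)$, where $\Lambda$ is the $L^1$ norm of the GP's equivalent kernel. This equals $0.467\ldots$ for the Matérn-3/2 kernel in one dimension, and decays faster than exponentially in the dimension. The backward threshold is the optimal $1/2$ for every smoothness and dimension. If the corrupted values are diffuse, the backward variant tolerates every rate below one.

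## 1 Introduction

Ament et al. [1] introduced relevance pursuit to fit GPs to data in which some labels are wrong. They prove that a related greedy method approximately maximizes the marginal likelihood, provided that the covariance matrix is diagonally dominant and the label vector has small norm. These conditions exclude dense designs and large outliers. The conclusion also concerns the likelihood, and does not say whether the selected points are the corrupted ones.

Their Appendix A reports that the backward variant, for which they have no guarantee, does better than the forward variant when corruptions are frequent. Both variants optimize the same objective, so the gap might be a finite-sample effect. We show that the two have different asymptotic thresholds, and we compute both. Our contributions are:

1. We prove that the forward variant identifies the corrupted set when the corruption rate is below $p^*=1/(1+\Lambda)$, and can be made to fail above it.
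2. We show that $p^*<1/2$, except in dimension one with smoothness at most $1/2$, and that $p^*\le d^{-(1/2-o(1))d}$ in dimension $d$.
3. We prove that the backward variant succeeds at every rate below $1/2$, and at every rate below $1$ for diffuse corruptions. The main step is a sup-norm bound for the global maximizer of the non-concave marginal likelihood.
4. Below these thresholds, we show that Bayesian model selection returns exactly the corrupted set, without knowing its size.

## 2 Preliminaries

### 2.1 Gaussian Processes

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with the periodic Matérn kernel of smoothness $\nu>0$,

$$k(x,x')=a\sum_{\omega\in2\pi\mathbb Z^d}(\kappa^2+|\omega|^2)^{-q}e^{i\omega\cdot(x-x')},\qquad q=\nu+d/2,\quad a,\kappa>0 .$$

Its reproducing kernel Hilbert space is $H^q(\mathbb T^d)$, with $\|g\|_k^2=a^{-1}\|(\kappa^2-\Delta)^{q/2}g\|_2^2$. The model has base noise variance $\sigma^2>0$. With $n$ observations, its bandwidth and the number of points per bandwidth are

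$$h=\Big(\frac{\sigma^2}{an}\Big)^{1/(2q)},\qquad N=nh^d\asymp n^{2\nu/(2\nu+d)} .$$

### 2.2 Noise Models

Let $f$ be any continuous function on $\mathbb T^d$. The inputs $x_1,\dots,x_n$ are i.i.d. uniform. Each index independently joins the corrupted set $\mathcal O$ with probability $p\in(0,1)$, and the remaining indices form the clean set $\mathcal C$. Clean labels are $y_i=f(x_i)+\epsilon_i$. The noise is i.i.d., independent of the inputs and of $\mathcal O$, and satisfies $\mathbb E\exp(\epsilon_i^2/4\sigma^2)\le2$. This covers $\mathcal N(0,\sigma^2)$ noise, noise bounded by $\sigma$, and no noise.

**Adversarial corruptions.** The labels on $\mathcal O$ are arbitrary and may depend on everything else.

**Diffuse corruptions.** The observations are i.i.d. Given $x_j$, a corrupted label lies within $r$ of $f(x_j)$ and has density at most $D/r$. Here $D$ is fixed, while the law and $r\ge\sigma$ may depend on $n$. The faulty sensor of [1], which reports a uniform value from its range, has $D=1$.

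The largest noise and the smallest corruption are

$$\tau=\max\{\sigma,\ \max_{i\in\mathcal C}|\epsilon_i|\},\qquad \gamma=\min_{j\in\mathcal O}|y_j-f(x_j)| .$$

We fix $f,k,\sigma,p$ and let $n\to\infty$. "With high probability" means with probability tending to one. Positive constants $c,C$ may change between occurrences and depend only on $\nu,d,p$ and $D$. In particular, they do not depend on $f$ or $\sigma$. The symbols $o(\cdot)$ and $O(\cdot)$ may depend on all fixed quantities, but never on adversarial labels.

## 3 Related Work

**Greedy support recovery.** Tropp [14] gave the exact recovery condition for orthogonal matching pursuit, with a converse based on a worst-case sign pattern. Soussen et al. [12] extended it to orthogonal least squares. Our forward analysis follows this pattern and evaluates the condition through the equivalent kernel of Silverman [10]; see also [11]. Papageorgiou et al. [9] give a condition for greedy outlier identification in kernel regression without inlier noise. Backward elimination has guarantees for least squares with full column rank [2, 6]. These works do not treat the marginal likelihood or determine a critical corruption rate.

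**Randomly located outliers.** Our adversarial model is that of Arora and Khot [3]. Kane et al. [7] obtain sup-norm recovery of polynomials in this model at every rate below $1/2$, using $\ell_1$ regression and local medians. It is therefore no surprise that some method reaches $1/2$. Our question is which thresholds relevance pursuit reaches.

**Robust losses and learned variances.** Mizera and Müller [8] showed that slowly growing losses attain the largest breakdown point in linear regression. We use the same near-subadditivity of the logarithm. For kernel methods, $L^2$ rates are known for the Huber loss [5] and the Cauchy loss [15]. Identifying every outlier needs sup-norm control, which we obtain by adapting the hole-filling technique of elliptic regularity [16]. Timans et al. [13] derive update rules for per-sample variances, whose fixed-point equation appears in Lemma 1.

## 4 Relevance Pursuit

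### 4.1 The Likelihood

Observation $i$ receives variance $v_i=\sigma^2+\rho_i$ with $\rho_i\ge0$. Let $K$ be the kernel matrix, $P=(K+\operatorname{diag}v)^{-1}$ and $\alpha=Py$. The log marginal likelihood is given by

$$-2\mathcal L(\rho)=y^\top Py-\log\det P+n\log2\pi .$$

The posterior mean is $g=\sum_i\alpha_ik(\cdot,x_i)$, and $s_i$ denotes the posterior variance of the latent function at $x_i$. For $S\subseteq[n]$, let $\rho_S$ be any maximizer of $\mathcal L$ over vectors supported in $S$, and let $g_S$ be its posterior mean. A maximizer exists because $-\log\det P\ge\sum_i\log v_i$.

**Lemma 1 (Stationarity and Gains).** *At $\rho_S$ the following hold.*

*(a) For $i\in S$, we have $\alpha_i^2\le P_{ii}\le1/v_i$ and $v_i=\max\{\sigma^2,(y_i-g(x_i))^2+s_i\}$. Resetting $\rho_i$ to zero lowers $\mathcal L$ by at most $\rho_i/(2\sigma^2)$.*

*(b) For $i\notin S$, put $z_i^2=\alpha_i^2/P_{ii}$. Optimizing $\rho_i$ alone raises $\mathcal L$ by $\frac12(z_i^2-1-\log z_i^2)$ if $z_i^2>1$, and by zero otherwise.*

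Part (b) is the coordinate update of [1].

### 4.2 The Two Algorithms and Model Selection

The *forward* algorithm [1, Algorithm 1] starts from $S=\emptyset$. It repeatedly computes $\rho_S$ and adds an index with the largest gain in Lemma 1(b). We consider one addition per step.

The *backward* algorithm [1, Algorithm 2] starts from $S=[n]$. It repeatedly computes $\rho_S$ and removes one or more indices with the smallest $\rho_i$.

Ties are broken arbitrarily. Under an exponential prior of rate $\lambda$ on $|S|$, *model selection* returns the visited support that maximizes $\mathcal L(\rho_S)-\lambda|S|$.

## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 The Forward Threshold

**Definition 2 (Equivalent Kernel).** Let $G:\mathbb R^d\to\mathbb R$ have Fourier transform $1/(1+|\omega|^{2q})$. Set

$$\Lambda=\int_{\mathbb R^d}|G|,\qquad p^*=\frac1{1+\Lambda}.$$

**Theorem 3 (Forward Threshold).** *Consider adversarial corruptions.*

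*(a) Let $p<p^*$. With high probability, for all corrupted labels with $\gamma\ge C\tau$, the first $|\mathcal O|$ indices selected by the forward algorithm are exactly $\mathcal O$.*

*(b) Let $p>p^*$. With high probability there is a vector $w$ with support $\mathcal O$ such that, if $y_j=Mw_j$ on $\mathcal O$ and $M$ is large, the first $\lfloor cN\rfloor$ selected indices are all clean. Moreover, $\|g_S-f\|_\infty\to\infty$ as $M\to\infty$, uniformly over the visited supports with $|S|<|\mathcal O|+\lfloor cN\rfloor$.*

The proof uses only first-order conditions, so the theorem also holds when $\rho_S$ is a local maximizer.

The mechanism is as follows. Each corrupted point pulls on the posterior mean through a rescaled copy of $G$, and the clean points resist. The residual at a clean point can then reach $p\Lambda/(1-p)$ times the largest corrupted residual. Since $\int G=1$, it is the negative lobes of $G$ that push the threshold below $1/2$.

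**Lemma 4 (Size of the Threshold).** *We have $p^*=1/2$ if $d=1$ and $\nu\le1/2$, and $p^*<1/2$ otherwise. For $d=1$ and $\nu=3/2$,*

$$\Lambda=1+\frac{\sqrt2\,e^{-3\pi/4}}{1-e^{-\pi}},\qquad p^*=0.467\ldots$$

*For all $d,\nu$ and $t>0$,*

$$\Lambda\ \ge\ \frac{|\Gamma(d/2+it)|}{\Gamma(d/2)\,|\Gamma(1+it)|}\cdot\frac{\pi t/q}{\sinh(\pi t/q)}. \tag{1}$$

*In particular, $p^*<\big(2\pi/(2\nu+d)\big)^{d/2-1}$ for $d\ge4$.*

The benchmarks of [1] use $\nu=5/2$ and include dimensions $6$, $10$ and $20$. Taking $t=5,12,40$ in (1) gives $p^*<0.19$, $p^*<0.016$ and $p^*<2\cdot10^{-6}$, respectively.

### 5.2 The Backward Threshold

**Theorem 5 (Backward Threshold).** *Let $p<1/2$ with adversarial corruptions, or $p<1$ with diffuse corruptions. With high probability, the following hold. In the adversarial case they hold simultaneously for all corrupted labels.*

*(a) For every $S\supseteq\mathcal O$, including $S=[n]$, we have $\|g_S-f\|_\infty\le C\sigma$.*

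*(b) If $\gamma\ge\tau+C\sigma$, then under any schedule every support of size at least $|\mathcal O|$ visited by the backward algorithm contains $\mathcal O$.*

Part (a) needs no lower bound on $\gamma$, so it covers corruptions hidden inside the range of $f$.

The value $1/2$ is sharp. Suppose that $p>1/2$ and the noise is bounded, and let the adversary report noisy values of $f+t$ on $\mathcal O$ for a large constant $t$. The data are then also a sample from $f+t$ with corruption rate $1-p$. By the theorem itself, the backward algorithm returns the wrong set. The same ambiguity at rate $1/2$ prevents any estimator from satisfying (a) for adversarial $p\ge1/2$ [3].

The proof of (a) uses that a free variance turns the squared loss into a logarithmic one. If the fit is wrong by $L\sigma$ somewhere, we replace it by the truth on a region of diameter about $hL^{1/q}$. At this scale the repair costs a constant per data point and gains order $\log L$ per data point. A global maximizer therefore has bounded $L$.

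### 5.3 Model Selection

Let $g^\circ$ be the posterior mean of a standard GP trained on the clean data alone.

**Theorem 6 (Exact Selection).** *Run the forward algorithm with $p<p^*$, or the backward algorithm in the setting of Theorem 5, changing one index per step. With high probability, whenever $C\tau^2\le\lambda\sigma^2\le c\gamma^2$, model selection returns $\mathcal O$ and*

$$\|g_{\mathcal O}-g^\circ\|_\infty\le C\sigma^2/\gamma .$$

For Gaussian noise, it suffices to take $\lambda$ to be a large multiple of $\log n$, provided that $\gamma$ exceeds a large multiple of $\sigma\sqrt{\log n}$.

## 6 Conclusion and Future Work

**Contributions.** We determined the corruption rates at which the two variants of relevance pursuit identify outliers exactly. The forward threshold depends on the oscillation of the equivalent kernel and collapses with the dimension. The backward threshold is always $1/2$. This gives a rigorous counterpart to the gap observed in [1].

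**Limitations.** The results are asymptotic, concern the torus, and keep the other hyperparameters fixed. The required sample sizes may be very large in high dimension. Theorems 5 and 6 use the global maximizer that the algorithms prescribe, and we do not claim that it can be computed in polynomial time. Theorem 3(b) does not rule out that a much longer forward run repairs the fit.

**Extensions.** The critical case $p=p^*$ and the forward threshold for diffuse corruptions remain open. So does the question of whether a local optimizer can realize Theorem 5.

## References

[1] S. Ament, E. Santorella, D. Eriksson, B. Letham, M. Balandat, E. Bakshy. Robust Gaussian processes via relevance pursuit. *NeurIPS*, 2024.

[2] S. Ament, C. Gomes. On the optimality of backward regression: Sparse recovery and subset selection. *ICASSP*, 2021.

[3] S. Arora, S. Khot. Fitting algebraic curves to noisy data. *J. Comput. Syst. Sci.*, 2003.

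[4] M. Birman, M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.

[5] G. Chinot. ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels. arXiv:1910.10923.

[6] C. Couvreur, Y. Bresler. On the optimality of the backward greedy algorithm for the subset selection problem. *SIAM J. Matrix Anal. Appl.*, 2000.

[7] D. Kane, S. Karmalkar, E. Price. Robust polynomial regression up to the information theoretic limit. *FOCS*, 2017.

[8] I. Mizera, C. Müller. Breakdown points and variation exponents of robust M-estimators in linear models. *Ann. Statist.*, 1999.

[9] G. Papageorgiou, P. Bouboulis, S. Theodoridis. Robust non-linear regression: A greedy approach employing kernels with application to image denoising. arXiv:1601.00595.

[10] B. Silverman. Spline smoothing: The equivalent variable kernel method. *Ann. Statist.*, 1984.

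[11] P. Sollich, C. Williams. Using the equivalent kernel to understand Gaussian process regression. *NeurIPS*, 2004.

[12] C. Soussen, R. Gribonval, J. Idier, C. Herzet. Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares. *IEEE Trans. Inf. Theory*, 2013.

[13] A. Timans, T. Möllenhoff, C. Naesseth, M. E. Khan, E. Nalisnick. Joint model and data sparsification via the marginal likelihood. *ICML*, 2026.

[14] J. Tropp. Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Inf. Theory*, 2004.

[15] H. Wen, A. Betken, W. Koolen. On the robustness of kernel ridge regression using the Cauchy loss function. arXiv:2503.20120.

[16] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 1971.

## A Theoretical Results and Proofs

### A.1 Basic Identities and the Sampling Event

**Proof of Lemma 1.** Gaussian conditioning gives

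$$y_i-g(x_i)=v_i\alpha_i,\qquad P_{ii}=1/v_i-s_i/v_i^2. \tag{2}$$

By the rank-one update formulas, adding $t$ to $\rho_i$ changes $2\mathcal L$ by

$$\frac{t\alpha_i^2}{1+tP_{ii}}-\log(1+tP_{ii}).$$

Maximizing over $t\ge0$ gives (b). For $i\in S$, stationarity gives $\alpha_i^2\le P_{ii}$, with equality if $\rho_i>0$. Together with (2), this gives the formula for $v_i$. Taking $t=-\rho_i$ shows that $2\mathcal L$ drops by at most $\rho_iP_{ii}/(1-\rho_iP_{ii})\le\rho_i/\sigma^2$. ∎

From now on we rescale so that $\sigma=1$, and take $n$ large. Fix a trigonometric polynomial $f_0$ with $\|f-f_0\|_\infty\le1$, and put $e_i=y_i-f_0(x_i)$. Let $A=h^{2q}(\kappa^2-\Delta)^q$. Every posterior mean satisfies

$$Ag=\frac1n\sum_i\alpha_i\delta_{x_i}. \tag{3}$$

For $\mathcal I\subseteq[n]$, write $\mu_{\mathcal I}=\frac1n\sum_{i\in\mathcal I}\delta_{x_i}$.

A *$J$-cell* is a cube of side $1/J$ centered at a point of $J^{-1}\mathbb Z^d$. Put $n_J=n/J^d$ and $J_*=\lceil h^{-1}\log n\rceil$, so that $n_{J_*}\ge n^c$. Bernstein's inequality and a union bound show that, with high probability, $\tau^2\le C\log n$ and, uniformly over $J\le J_*$ and all $J$-cells:

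- the cell contains $(p+o(1))n_J$ corrupted points and $(1-p+o(1))n_J$ clean points;
- the sum of $e_i^2$ over its clean points is at most $Cn_J$.

We work on this event.

Suppose that $v_i\le V$ throughout $\mathcal C$, or throughout $\mathcal O$. Predict the latent value at $x_i$ by the average label of that class in the $J_*$-cell of $x_i$. The posterior variance is at most the mean squared error of this predictor under the GP model. Since $k$ is uniformly continuous,

$$s_i\le o(1)+Vn^{-c}\quad\text{for all }i. \tag{4}$$

In particular, if $\rho$ vanishes on $\mathcal C$ or on $\mathcal O$, then $1-o(1)\le P_{ii}\le1$ whenever $\rho_i=0$.

### A.2 Approximation by the Equivalent Kernel

**Lemma 7 (Linear Response).** *Let $(\mathcal I,\beta)$ be $(\mathcal C,1-p)$ or $([n],1)$, and let $G_n$ be the Green's function of $A+\beta$ on $\mathbb T^d$.*

*(a) We have $\|G_n\|_\infty\le Ch^{-d}$, $\|G_n\|_1\le C$ and $|G_n|*\mu_{[n]}\le C$. Also, $|G_n|*\mu_{\mathcal O}=p\Lambda/\beta+o(1)$ uniformly.*

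*(b) Let $u$ be continuous and suppose*

$$Au+u\mu_{\mathcal I}=\xi:=\frac1n\sum_ib_i\delta_{x_i}+\varphi\,dx .$$

*With $\|\xi\|_*=\|b\|_\infty+\|\varphi\|_\infty$, we have $\|u-G_n*\xi\|_\infty\le o(1)\|\xi\|_*$. For each fixed $\delta\in(0,1/2]$, we also have $|u(x)-u(x')|\le\eta(\delta)\|\xi\|_*$ when $|x-x'|\le\delta h$. The function $\eta$ depends only on $\nu,d,p$ and tends to zero with $\delta$.*

**Proof.** Let $G^{(m)}$ have Fourier transform $1/(\beta+(m^2+|\omega|^2)^q)$ on $\mathbb R^d$. Uniformly in $0<m\le1$, the derivatives of this symbol up to order $d+1$ are bounded by $C|\omega|^{-2q}$ for $|\omega|\ge1$, and by $C(1+|\omega|^{2q-d-1})$ for $|\omega|\le1$. Both bounds are integrable because $2q>d$. Hence

$$|G^{(m)}(x)|\le C(1+|x|)^{-d-1}.$$

The symbols have the integrable envelope $1/(\beta+|\omega|^{2q})$. So the functions $G^{(m)}$ are uniformly equicontinuous, and converge uniformly to $G^{(0)}$ as $m\to0$. By scaling, $\|G^{(0)}\|_1=\Lambda/\beta$.

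Poisson summation gives $G_n(x)=h^{-d}\sum_{\zeta\in\mathbb Z^d}G^{(\kappa h)}((x+\zeta)/h)$. Therefore $\|G_n\|_\infty\le Ch^{-d}$, $\|G_n\|_1=\Lambda/\beta+o(1)$, and

$$\int\sup_{|t|\le\delta h}|G_n(x+t)-G_n(x)|\,dx\le\eta_0(\delta)\qquad(\delta\le1), \tag{5}$$

where $\eta_0$ does not depend on $n$ and tends to zero with $\delta$.

A $J_*$-cell $Q$ has diameter at most $\delta_nh$, where $\delta_n=\sqrt d/\log n$. For continuous $\phi$, the cell counts give

$$\Big|\int_Q\phi\,d\mu_{\mathcal I}-\beta\int_Q\phi\,dx\Big|\le|Q|\big(2\operatorname{osc}_Q\phi+o(1)\sup\nolimits_Q|\phi|\big). \tag{6}$$

The same holds for each of $\mathcal O$, $\mathcal C$ and $[n]$ with its own density. Take $\phi=|G_n(x-\cdot)|$, sum over cells and use (5). This proves (a).

For (b), write

$$u=G_n*\big(\xi+u(\beta\,dx-\mu_{\mathcal I})\big),$$

and put $H=\|u\|_\infty+\|\xi\|_*$. The measure in parentheses has total variation at most $CH|Q|$ on each $J_*$-cell $Q$. By (5), for $\delta_n\le\delta\le1/2$,

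$$|u(x)-u(x')|\le CH\eta_0(2\delta)\quad\text{if }|x-x'|\le\delta h .$$

Thus $\operatorname{osc}_Qu\le o(1)H$. Applying (6) to $\phi=G_n(x-\cdot)u$ and summing gives $\|u-G_n*\xi\|_\infty\le o(1)H$. By (a), $\|G_n*\xi\|_\infty\le C\|\xi\|_*$. Hence $H\le C\|\xi\|_*$, and both claims follow. ∎

### A.3 The Forward Algorithm

Put $\theta=p\Lambda/(1-p)$, so that $\theta<1$ exactly when $p<p^*$.

**Proof of Theorem 3(a).** Let $S\subseteq\mathcal O$ and $u=g_S-f_0$. On $\mathcal C$ we have $\alpha_i=e_i-u(x_i)$. So (3) gives

$$Au+u\mu_{\mathcal C}=\frac1n\sum_{j\in\mathcal O}\alpha_j\delta_{x_j}+\frac1n\sum_{i\in\mathcal C}e_i\delta_{x_i}-Af_0 .$$

Since $\|Af_0\|_\infty=o(1)$, Lemma 7 yields

$$\|g_S-f\|_\infty\le(\theta+o(1))\|\alpha_{\mathcal O}\|_\infty+C\tau. \tag{7}$$

Now let $S\ne\mathcal O$, and put $Z=\max_{j\in\mathcal O\setminus S}|\alpha_j|$. By Lemma 1(a), $\|\alpha_{\mathcal O}\|_\infty\le Z+1$. For $j\in\mathcal O\setminus S$, equations (2) and (7) give

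$$\gamma\le|\alpha_j|+\|g_S-f\|_\infty\le C(Z+\tau).$$

Consequently, for every $p<1$,

$$Z\ge c\gamma\quad\text{whenever }\gamma\ge C\tau. \tag{8}$$

For a clean index, (7) gives $|\alpha_i|\le(\theta+o(1))Z+C\tau$. All unselected indices have $1-o(1)\le P_{ii}\le1$. Suppose that $\theta<1$ and $\gamma/\tau$ exceeds a large enough constant. Then every clean index has $|z_i|<Z$, while some unselected corrupted index has $|z_j|\ge Z>1$. By Lemma 1(b), the next selection is corrupted. Induction finishes the proof. ∎

**Proof of Theorem 3(b).** Put $t_0=(\theta-1)/6>0$, and take $G_n$ for $\mathcal I=\mathcal C$. Define

$$\alpha^0_j=\operatorname{sign}G_n(-x_j)\quad(j\in\mathcal O),\qquad \alpha^0_{\mathcal C}=-(K_{\mathcal C\mathcal C}+I)^{-1}K_{\mathcal C\mathcal O}\,\alpha^0_{\mathcal O}.$$

Then $w=(K+I)\alpha^0$ vanishes on $\mathcal C$. The function $u_0=\sum_i\alpha_i^0k(\cdot,x_i)$ satisfies $u_0(x_i)=-\alpha_i^0$ on $\mathcal C$. Hence

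$$Au_0+u_0\mu_{\mathcal C}=\frac1n\sum_{j\in\mathcal O}\alpha^0_j\delta_{x_j}.$$

By Lemma 7, $u_0(0)=\theta+o(1)$ and $\|u_0\|_\infty\le C$. By the same lemma, $u_0\ge1+5t_0$ on a ball of radius $ch$ around the origin. This ball contains at least $c_1N$ clean points, for a constant $c_1>0$.

Perturb $w$ slightly on $\mathcal O$ so that none of those entries is zero. Set $y_j=Mw_j$ on $\mathcal O$, and let $\tilde\alpha$ and $\tilde g$ belong to the fit with $\rho=0$. For a small enough perturbation and all large $M$:

- $\|\tilde\alpha\|_\infty\le CM$;
- $|\tilde\alpha_j|\le(1+t_0)M$ on $\mathcal O$;
- $|\tilde\alpha_i|\ge(1+4t_0)M$ for at least $c_1N$ clean indices.

Suppose that the current support is $S\subseteq\mathcal C$ with $|S|\le\delta N$, and put $u=g_S-\tilde g$. For $i\notin S$ we have $\alpha_i-\tilde\alpha_i=-u(x_i)$. Therefore

$$Au+u\mu_{[n]}=\frac1n\sum_{i\in S}b_i\delta_{x_i},\qquad b_i=\alpha_i-\tilde\alpha_i+u(x_i).$$

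Lemma 1(a) gives $|b_i|\le1+CM+\|u\|_\infty$. Lemma 7 with $\mathcal I=[n]$ then gives

$$\|u\|_\infty\le(C\delta+o(1))(1+CM+\|u\|_\infty).$$

Choose the constant $\delta<c_1$ so small that this forces $\|u\|_\infty\le t_0M$. Every corrupted index then has $|\alpha_j|\le(1+2t_0)M$, and some unselected clean index has $|\alpha_i|\ge(1+3t_0)M$. Since $\rho$ vanishes on $\mathcal O$, the remark after (4) applies, and the next selection is clean. By induction, the first $\lfloor\delta N\rfloor$ selections are clean.

A visited support with $|S|<|\mathcal O|+\lfloor\delta N\rfloor$ must therefore miss some $j\in\mathcal O$. For this index, $Mw_j=g_S(x_j)+\alpha_j$. Almost surely $K$ is invertible, and $\alpha=K^{-1}(g_S(x_i))_i$. Thus

$$M\min_{j\in\mathcal O}|w_j|\le(1+\|K^{-1}\|_{\infty\to\infty})\|g_S\|_\infty ,$$

which proves the last claim. ∎

**Proof of Lemma 4.** Since $\int G=1$, we have $\Lambda\ge1$, with equality exactly when $G\ge0$. If $q\le1$, the identity

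$$\frac1{1+|\omega|^{2q}}=\int_0^\infty e^{-t}e^{-t|\omega|^{2q}}dt$$

shows that $G$ is a mixture of stable densities. If $q>1$, a nonnegative $G$ would be a probability density with characteristic function $1+o(|\omega|^2)$. It would have zero variance, which is impossible.

For $d=1$ and $q=2$, the residue theorem gives $G(x)=\frac12e^{-t}\sin(t+\pi/4)$ with $t=|x|/\sqrt2$. So $\Lambda$ is the total variation of $e^{-t}\cos t$ on $[0,\infty)$. Summing over its extrema at $t=3\pi/4+j\pi$ gives the stated value.

For $0<\operatorname{Re}s<d$, Parseval's formula with the Riesz kernel gives

$$\int G(x)|x|^{-s}dx=\frac{2^{1-s}\,\Gamma((d-s)/2)}{\Gamma(s/2)\Gamma(d/2)}\int_0^\infty\frac{t^{s-1}\,dt}{1+t^{2q}}=\frac{2^{1-s}\,\Gamma((d-s)/2)}{\Gamma(s/2)\Gamma(d/2)}\cdot\frac{\pi}{2q\sin(\pi s/2q)} .$$

Let $s\to2it$, using that $G$ is bounded and integrable. The limit of the left side has modulus at most $\Lambda$, which gives (1).

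Finally, let $d\ge4$. The recursion for $\Gamma$ and the identity $|\Gamma(\frac12+it)/\Gamma(1+it)|^2=\tanh(\pi t)/t$ give

$$|\Gamma(d/2+it)/\Gamma(1+it)|\ge t^{d/2-1}\sqrt{\tanh\pi t}.$$

Take $t=qd/(2\pi)$ in (1). Use $(d/2)/\sinh(d/2)\ge de^{-d/2}$ and Stirling's upper bound for $\Gamma(d/2)$ to obtain

$$\Lambda\ge(q/\pi)^{d/2-1}\sqrt{d/\pi}\;e^{-1/(6d)}\sqrt{\tanh(qd/2)}\ \ge\ (q/\pi)^{d/2-1}.\qquad∎$$

### A.4 The Backward Algorithm

Let $\ell(t)=\log(1+t^2)$. This function is 1-Lipschitz and satisfies $\ell(s+t)\le\ell(s)+\ell(t)+\log2$. Also,

$$\ell(t)\le\min_{v\ge1}\,(t^2/v+\log v)\le\min\{t^2,\ \ell(t)+1\}. \tag{9}$$

For a function $u$, define

$$\psi_i(u)=\begin{cases}\ell(u(x_i))&i\in\mathcal C,\\ -\ell(u(x_i))&i\in\mathcal O,\ \text{adversarial case},\\ \ell(e_i-u(x_i))-\ell(e_i)&i\in\mathcal O,\ \text{diffuse case}.\end{cases}$$

Each $\psi_i(u)$ is 1-Lipschitz in $u(x_i)$, and $|\psi_i(u)|\le\ell(u(x_i))+1$. Put $c_0=1-2p$ in the adversarial case and $c_0=1-p$ in the diffuse case.

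**Lemma 8 (Local Repair).** *Let $S\supseteq\mathcal O$, $g=g_S$ and $u=g-f_0$. Let $\mathcal Q\subseteq\mathcal Q'$ be unions of $J$-cells with $J\le J_*$. Let $\chi:\mathbb T^d\to[0,1]$ be smooth, equal to $1$ on $\mathcal Q$ and to $0$ outside $\mathcal Q'$. Then*

$$\|g\|_k^2-\|g-\chi u\|_k^2+\sum_{x_i\in\mathcal Q}\psi_i(u)\ \le\sum_{x_i\in\mathcal Q'\setminus\mathcal Q}\ell(u(x_i))+Cn|\mathcal Q'| .$$

**Proof.** The variational form of the posterior mean shows that $(g,v)$ jointly minimizes

$$\|g\|_k^2+\sum_i\Big[\frac{(y_i-g(x_i))^2}{v_i}+\log v_i\Big]+\Psi(v),$$

over $g\in H^q$ and $v\ge1$ with $v_i=1$ off $S$. Here $\Psi(v)=\log\det(I+D_v^{-1/2}KD_v^{-1/2})$ and $D_v=\operatorname{diag}v$.

Compare with the function $g-\chi u$. For $i\in S$ with $x_i\in\mathcal Q'$, choose the new $v_i$ to minimize the $i$th bracket, and keep all other variances. Write $u_i=u(x_i)$. By (9), the old bracket is at least $\ell(e_i-u_i)$. There are four cases.

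- If $x_i\in\mathcal Q$ is clean, the new bracket is at most $e_i^2$. It falls by at least $\ell(u_i)-|e_i|-e_i^2$.
- If $x_i\in\mathcal Q$ is corrupted, then $i\in S$ and the new bracket is at most $\ell(e_i)+1$. It falls by at least $\psi_i(u)-2$.
- If $x_i\in\mathcal Q'\setminus\mathcal Q$ and $i\in S$, the bracket rises by at most $\ell(\chi(x_i)u_i)+2\le\ell(u_i)+2$.
- If $x_i\in\mathcal Q'\setminus\mathcal Q$ and $i\notin S$, the point is clean. By convexity the new bracket is at most $\max\{e_i^2,(e_i-u_i)^2\}$, so it rises by at most $e_i^2$.

The constants and the terms in $e_i$ sum to at most $Cn|\mathcal Q'|$.

By Fischer's inequality and monotonicity, $\Psi$ rises by at most $\sum_{Q\subseteq\mathcal Q'}\log\det(I+K_{QQ})$, where $K_{QQ}$ is the kernel matrix of the points in the cell $Q$. Truncate the Fourier series to split $k$ into a kernel of fixed finite rank and a positive semidefinite remainder with diagonal at most one. If $Q$ contains $n_Q$ points, this gives

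$$\log\det(I+K_{QQ})\le O(\log n_Q)+n_Q\le Cn_J .$$

Minimality of $(g,v)$ now proves the lemma. ∎

Write $\bar\ell_Q(u)$ for the average of $\ell(u)$ over a cell $Q$.

**Lemma 9 (Uniform Concentration).** *With high probability the following holds for all $J\le2/h$, all $J$-cells $Q$, and all $B\ge1$. If $\|u\|_\infty\le n$ and $(hJ)^qu(\cdot/J)$ has $H^q$ norm at most $B$ on the unit cube $JQ$, then*

$$\sum_{x_i\in Q}\psi_i(u)\ge n_J\big(c_0\bar\ell_Q(u)-CB\big),\qquad\sum_{x_i\in Q}\ell(u(x_i))\le n_J\big(\bar\ell_Q(u)+CB\big).$$

**Proof.** For a fixed $u$, we claim that $\mathbb E[\psi_i(u)\mid x_i]\ge c_0\ell(u(x_i))-C$. This is immediate in the adversarial case. In the diffuse case, a corrupted index has $|e_i|\le2r$. So for every $t$,

$$\ell(e_i-t)-\ell(e_i)\ge-2\log^+\big(2r/|e_i-t|\big).$$

By the density bound, the right side has conditional mean at least $-8D$. This proves the claim.

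Each summand is bounded by $C\log n$, so the lemma is trivial for $B>\log n$. It remains to treat integers $B\le\lceil\log n\rceil$.

We use the Birman–Solomjak theorem [4]: for $q>d/2$ and $0<\delta\le2^q$, the unit ball of $H^q([0,1]^d)$ has a sup-norm $\delta$-net of size at most $\exp(C\delta^{-d/q})$. Take $\delta=(hJ)^q$. The admissible functions $u$ then have a $B$-net on $Q$ of size at most

$$\exp\big(C(hJ)^{-d}\big)=\exp(Cn_J/N).$$

Clip the elements of the net to $[-n,n]$. For each element, Bernstein's inequality shows that either sum deviates from its mean by more than $n_J$ with probability at most $2\exp(-cn_J/\log^2n)$. Now $n_J\ge2^{-d}N$, and $N$ grows as a power of $n$. So a union bound over the net, $J$, $Q$ and $B$ applies. Passing from the net to $u$ costs at most $CBn_J$, by the Lipschitz property. ∎

The next lemma concerns the rescaled torus $\mathbb R^d/J\mathbb Z^d$ with $J\ge10$. Its cells are the unit cubes centered at integer points. For $0<m\le1$, put

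$$T=(m^2-\Delta)^{q/2},\qquad\mathcal E(U,U')=\langle TU,TU'\rangle,\qquad\mathcal E(U)=\mathcal E(U,U).$$

We use the norms $\|U\|_{H^s}=\|(1-\Delta)^{s/2}U\|_2$. Fix a smooth partition of unity $\phi_\zeta=\phi(\cdot-\zeta)$, indexed by the integer points, where $\phi\ge0$ is supported in $(-1,1)^d$.

Given $\zeta$ and an integer $R\ge1$, let $\mathcal Q_R$ be the union of the cells with centers within $\ell^\infty$ distance $R$ of $\zeta$. Let

$$\chi_R=\sum_{|\zeta'-\zeta|_\infty\le R+1}\phi_{\zeta'}.$$

Then $\chi_R=1$ on $\mathcal Q_R$, and $\chi_R=0$ outside $\mathcal Q_{R+2}$. Multiplication by $\phi_\zeta$ and the Sobolev embeddings are bounded uniformly in $J$.

**Lemma 10 (Localization).** *Suppose that $\|U\|_\infty\le2^q$ and $B:=\max_{\zeta'}\|\phi_{\zeta'}U\|_{H^q}\in[c,\infty)$. With $\vartheta=\min\{1,1/q\}$,*

$$\mathcal E(U)-\mathcal E((1-\chi_R)U)\ge c\|\phi_\zeta U\|_{H^q}^2-CR^{4d}B^{2-\vartheta}.$$

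**Proof.** Write $\chi=\chi_R$ and $U'=\chi_{R+3}U$. The left side equals

$$\mathcal E(\chi U)+2\mathcal E(\chi U',(1-\chi)U')+2\mathcal E(\chi U,U-U').$$

We bound the three terms in turn.

**Term 1.** We have $\mathcal E(\chi U)\ge c\|\chi U\|_{H^q}^2-C\|\chi U\|_2^2$. Since $\phi_\zeta\chi=\phi_\zeta$, this is at least $c\|\phi_\zeta U\|_{H^q}^2-CR^d$.

**Term 2.** The symbol $\hat T(\omega)=(m^2+|\omega|^2)^{q/2}$ satisfies

$$|\hat T(\omega+\omega')-\hat T(\omega)|\le C(1+|\omega'|)^q(1+|\omega|)^{(q-1)_+}.$$

Young's inequality for Fourier series therefore gives

$$\|T(\phi_{\zeta'}U')-\phi_{\zeta'}TU'\|_2\le C\|U'\|_{H^{(q-1)_+}}.$$

Put $Y=T(\chi U')-\chi TU'$. We have $\|U'\|_2\le CR^{d/2}$ and $\|U'\|_{H^q}\le CR^dB$. Since $(q-1)_+=(1-\vartheta)q$, interpolation gives $\|Y\|_2\le CR^{2d}B^{1-\vartheta}$. Because $\chi(1-\chi)\ge0$,

$$\begin{aligned}\mathcal E(\chi U',(1-\chi)U')&=\langle\chi TU'+Y,\ (1-\chi)TU'-Y\rangle\\&\ge-\|Y\|_2\|TU'\|_2-\|Y\|_2^2\ \ge\ -CR^{4d}B^{2-\vartheta}.\end{aligned}$$

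**Term 3.** The supports of $\chi U$ and $U-U'$ are at distance at least one. The term vanishes if $q$ is an integer. Otherwise, use the identity

$$s^q=\frac1{\Gamma(-q)}\int_0^\infty\Big(e^{-ts}-\sum_{0\le j<q}\frac{(-ts)^j}{j!}\Big)t^{-1-q}\,dt$$

with $s=m^2-\Delta$. By mollification, we may assume that both functions are smooth, with supports at distance at least $1/2$. The polynomial terms are differential operators and contribute zero. The heat kernel bounds the remaining term by

$$C\|\chi U\|_1\|U\|_\infty\int_0^\infty\Pr\big(|\mathcal N(0,2tI)|\ge\tfrac12\big)\,t^{-1-q}dt\le CR^d .$$

Adding the three bounds and using $B\ge c$ proves the lemma. ∎

**Proof of Theorem 5(a).** Put $g=g_S$, $u=g-f_0$ and $L=\|u\|_\infty$. It suffices to prove $L\le C$, and we may assume that $L\ge1$.

*A preliminary bound.* Lemma 8 with $\chi\equiv1$ gives $\|g\|_k^2\le\|f_0\|_k^2+n(\ell(L)+C)$. Since $L=O(1+\|g\|_k)$, we obtain $L=O(\sqrt{n\log n})$.

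*Choice of scale.* Put $J_0=\lceil\max\{\kappa,10\}\rceil$. Let $J\ge J_0$ be the smallest integer with $L(hJ)^q\ge1$, so that $J\le2/h$. Define $U=(hJ)^qu(\cdot/J)$ and $m=\kappa/J$. Then

$$\|u\|_k^2=n_J\,\mathcal E(U),\qquad\|U\|_\infty\ge1,$$

and $\|U\|_\infty\le2^q$ unless $J=J_0$.

Let $B=\max_\zeta\|\phi_\zeta U\|_{H^q}$, which is finite because $u\in H^q$. The $H^q$ norm of $U$ on each unit cell is at most $CB$. By Sobolev embedding, so is its Hölder norm of exponent $\min\{\nu,1\}/2$. In particular, $B\ge c$.

*The repair inequality.* Fix $\zeta$, and let $\mathcal M_R$ be the sum of $\bar\ell_Q(u)$ over the cells corresponding to $\mathcal Q_R$. Apply Lemma 8 with the rescaled versions of $\chi_R$, $\mathcal Q_R$ and $\mathcal Q_{R+2}$. We have

$$\|g\|_k^2-\|g-\chi u\|_k^2=\|u\|_k^2-\|(1-\chi)u\|_k^2+2\langle f_0,\chi u\rangle_k .$$

The last term is $O(L|\mathcal Q'|)=o(n|\mathcal Q'|)$, because $f_0$ is a fixed trigonometric polynomial. Apply Lemma 9 to the sums and divide by $n_J$ to get

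$$\mathcal E(U)-\mathcal E((1-\chi_R)U)+(1+c_0)\mathcal M_R\le\mathcal M_{R+2}+CR^dB. \tag{10}$$

*Filling the hole.* Suppose first that $J>J_0$. Lemma 10 turns (10) into

$$c\|\phi_\zeta U\|_{H^q}^2+(1+c_0)\mathcal M_R\le\mathcal M_{R+2}+CR^{4d}B^{2-\vartheta}.$$

Take $R=2j-1$, multiply by $(1+c_0)^{-j}$, and sum over $j\ge1$. The sequence $\mathcal M_R$ is eventually constant, so its terms telescope. Since $c_0>0$, we obtain

$$c\|\phi_\zeta U\|_{H^q}^2+\mathcal M_1\le CB^{2-\vartheta}\quad\text{for every }\zeta .$$

Choosing $\zeta$ to attain $B$ gives $B\le C$. It follows that $\mathcal M_1\le C$ for every $\zeta$.

Now choose $\zeta$ so that its cell contains a maximizer of $|U|$. The Hölder bound and $\|U\|_\infty\ge1$ imply that $|U|\ge\|U\|_\infty/2$ on a ball of radius $c$ around that point. Hence $c\,\ell(L/2)\le\mathcal M_1\le C$, and $L\le C$.

*The remaining case.* If $J=J_0$, take $R=J_0$ in (10), so that $\chi_R\equiv1$. This gives $\mathcal E(U)+c_0\mathcal M_R=O(B)$. Here $m$ is fixed, so $B^2=O(\mathcal E(U))$. Thus $B$ and $\mathcal M_R$ are $O(1)$, and the preceding paragraph gives $L=O(1)$. This contradicts $L\ge(hJ_0)^{-q}\to\infty$, so the case does not occur for large $n$. ∎

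**Proof of Theorem 5(b).** Let $S\supseteq\mathcal O$ and $V=\max_{i\in\mathcal C}v_i$. Part (a), Lemma 1(a) and (4) give

$$V\le(\tau+C)^2+o(1)+Vn^{-c}.$$

Since $\tau^2=O(\log n)$, it follows that

$$V\le(\tau+C)^2+1. \tag{11}$$

For $j\in\mathcal O$, part (a) and Lemma 1(a) give $v_j\ge(\gamma-C)_+^2$. If $\gamma-\tau$ exceeds a large enough constant, every corrupted index has strictly larger $\rho_i$ than every clean index. The backward algorithm therefore exhausts the clean indices before removing a corrupted one. The claim follows by induction. ∎

### A.5 Model Selection

**Proof of Theorem 6.** With suitable constants, the condition on $\lambda$ forces $\gamma/\tau$ to be as large as the preceding results require. Since $p^*\le1/2$, Theorem 5(a) and (11) apply to both algorithms. By Theorems 3(a) and 5(b), the visited supports form a chain that contains $\mathcal O$. Put $F(S)=\mathcal L(\rho_S)$.

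If $S\supsetneq\mathcal O$ and $i\in S\setminus\mathcal O$, Lemma 1(a) and (11) give

$$F(S)-F(S\setminus\{i\})\le\rho_i/2\le C\tau^2 .$$

Iterating, $F(S)-F(\mathcal O)\le C\tau^2|S\setminus\mathcal O|$.

If $S\subsetneq\mathcal O$, then (8) and Lemma 1(b) provide $j\in\mathcal O\setminus S$ with $F(S\cup\{j\})-F(S)\ge c\gamma^2$. Iterating, $F(\mathcal O)-F(S)\ge c\gamma^2|\mathcal O\setminus S|$.

After adjusting the constants, $\mathcal O$ is thus the unique maximizer of $F(S)-\lambda|S|$ on the chain.

Finally, take $S=\mathcal O$. Lemma 1(a) and (7) give $\|g_{\mathcal O}-f\|_\infty\le C\tau$, so every corrupted residual is at least $\gamma/2$ in absolute value. For $j\in\mathcal O$, equation (2) and Lemma 1(a) give

$$|\alpha_j|\,|y_j-g_{\mathcal O}(x_j)|=v_j\alpha_j^2\le1 .$$

Hence $|\alpha_j|\le2/\gamma$. The difference $u=g_{\mathcal O}-g^\circ$ solves $Au+u\mu_{\mathcal C}=\frac1n\sum_{j\in\mathcal O}\alpha_j\delta_{x_j}$, so Lemma 7 gives $\|u\|_\infty\le C/\gamma$. Undoing the rescaling by $\sigma$ completes the proof. ∎
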